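# The cost of sign conflicts in estimating cell-type-specific co-expression networks from bulk data with collinear proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-expression networks of individual cell types can be estimated from bulk samples because cell type proportions differ between samples. When they differ little, collinearity inflates the error of the thresholding estimator CSNet. We ask how much of this inflation is unavoidable. For known proportions, a fixed number of cell types, and sufficiently many genes and effective samples, we prove minimax lower and upper bounds in spectral norm. The bounds match in three cases: exactly sparse networks, cohorts with no rare cell type, and two cell types under a sample size condition. They match up to constants for Gaussian profiles with bounded spectral norm, and up to logarithms for sub-exponential marginals. The rate depends on the gene pairs whose correlation changes sign between cell types. If these pairs are unrestricted, the rate of CSNet cannot be improved. If they are absent, CSNet can be polynomially suboptimal at every threshold. For such networks of degree $s$ on $p$ genes, in the Gaussian setting above, a large bulk cohort lowers the number of purified samples needed from order $s^2\log p$ to order $s+\log p$.

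**Keywords:** bulk RNA-seq; collinearity; deconvolution; minimax lower bound; sparse covariance estimation.

## 1 Introduction

A bulk tissue sample mixes several cell types, and each type has its own pattern of gene co-expression. Su, Zhang and Zhao (2024) showed that these patterns can be separated when the cell type proportions are known. Their estimator, `CSNet`, regresses products of residuals on the squared proportions and thresholds the resulting correlations. For $n$ samples, $p$ genes and networks with $\ell_q$ row sparsity $s$, they obtained the spectral norm rate $s(\log p/n)^{(1-q)/2}$. We use the definitions and numbering of their preprint.

This guarantee assumes that the matrix $H$ of squared proportions is well conditioned. Samples from one tissue, however, may have similar compositions. The effective sample size $n_1=\lambda_{\min}(H^\top H)$ is then far below $n$, and the thresholding rate becomes $s(\log p/n_1)^{(1-q)/2}$. We study whether another estimator can do better.

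For directly observed samples, the theory is well developed. Thresholding (Bickel and Levina, 2008; Rothman et al., 2009) is minimax over sparse classes (Cai and Zhou, 2012), and faster rates are available when the variables have a known order (Cai et al., 2010). A graph or mask supplied in advance can take the place of the order (Levina and Vershynin, 2012; Chen et al., 2012; Bien, 2019). For indirect observations, Belomestny et al. (2019) studied sparse covariance estimation under additive noise. Kim and Zhang (2024) gave Frobenius norm upper bounds for covariance regression under a restricted eigenvalue condition. These results do not determine the effect of collinear proportions on the minimax risk.

Our starting point is that $H$ has nonnegative entries. If the covariance of a gene pair has the same sign wherever it is nonzero, contributions from different cell types cannot cancel. The pair can then be detected however collinear the proportions are, and only its attribution to a cell type is difficult. Sign agreement across related gene networks was used as a modelling assumption by Chiquet et al. (2011). The benefit of sign constraints with positively correlated regressors is known from Meinshausen (2013) and Slawski and Hein (2013).

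Let $s_0$ be the sparsity of the part of the networks on which signs conflict. Consider Gaussian profiles with bounded spectral norm and no rare cell type. Under the dimension and sample size conditions of Section 4, we show that the minimax rate is the smaller of one and

$$
s\Big(\frac{\log p}{n}\Big)^{\frac{1-q}{2}}+\min(s,s_0)\Big(\frac{\log p}{n_1}\Big)^{\frac{1-q}{2}}+s^{\frac1{2-q}}\,n_1^{-\frac{1-q}{2-q}}+\sqrt{\frac{\log p}{n_1}}. \tag{1}
$$

Only conflicting pairs pay the thresholding rate at the reduced sample size. The last two terms have the form of the rate for ordered variables in Cai et al. (2010), although no order is given here. For two cell types we also find a further cost of rarity, which arises because weak edges of the abundant type can conceal strong edges of the rare type.

Section 2 describes the model and an estimator, and Section 3 works through two study designs. Section 4 states the theorems and Section 5 discusses their limits. All proofs are in the supplement.

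## 2 Model and Estimation

### 2.1 Problem formulation

Fix $K\ge2$ and let $p\ge3$. We observe

$$
x_i=\sum_{k=1}^K\pi_{ik}x_i^{(k)}\in\mathbb R^p,\qquad i\in[n],
$$

where each $\pi_i$ is a known probability vector. The profiles $x_i^{(k)}$ are independent, with unknown mean $\mu^{(k)}$, covariance $\Sigma^{(k)}=(\sigma^{(k)}_{jj'})$ and correlation matrix $R^{(k)}$. A purified sample is one for which $\pi_i$ is a coordinate vector. With $\|\cdot\|$ denoting the spectral norm, the loss is

$$
\mathcal L=\max_k\|\hat R^{(k)}-R^{(k)}\|.
$$

Let $H=(\pi_{ik}^2)_{n\times K}$ have rows $h_i^\top$, and define

$$
n_1=\lambda_{\min}(H^\top H),\qquad n_2=\min_k(H^\top H)_{kk},\qquad \rho=\sqrt{n/n_2},\qquad \lambda_l=\sqrt{\log p/n_l}\quad(l=1,2).
$$

Then $n_1\le n_2\le n$. Assumption 3 of Su et al. bounds both $n_1/n$ and $n_2/n$ away from zero, whereas we allow them to vanish. The ratio $n_2/n_1$ measures collinearity, and $\rho$ measures the rarity of the least abundant type. By "no rare cell type" we mean that $\rho$ is bounded.

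The *sign conflict* of a gene pair is

$$
c_{jj'}=\min\Big\{\max_k\big(R^{(k)}_{jj'}\big)_+,\ \max_k\big(R^{(k)}_{jj'}\big)_-\Big\},
$$

where $x_\pm=\max(\pm x,0)$. It is zero unless the pair is positively correlated in one cell type and negatively correlated in another.

### 2.2 A screened estimator

The estimator selects gene pairs on one part of the data and estimates them on the other.

To form the parts, suppose $n_1\ge4K$ and put $f_i=(H^\top H)^{-1/2}h_i$. Then $\sum_if_if_i^\top=I$ and $\|f_i\|_2^2\le1/n_1$. Choose signs $\xi_i$ one at a time so that $\xi_if_if_i^\top$ has nonpositive inner product with the preceding partial sum. This gives

$$
\Big\|\sum_i\xi_if_if_i^\top\Big\|_F^2\le\sum_i\|f_i\|_2^4\le K/n_1\le1/4.
$$

The two sign classes $\mathcal I$ and $\mathcal I'$ depend only on the proportions, and their submatrices of $H$ satisfy

$$
H_{\mathcal I}^\top H_{\mathcal I}\succeq\tfrac14H^\top H,\qquad H_{\mathcal I'}^\top H_{\mathcal I'}\succeq\tfrac14H^\top H. \tag{2}
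$$

Within each part, we carry out the two regressions of Su et al. First regress $x_i$ on $\pi_i$ to get residuals $\hat z_i$. Then regress $\hat z_{ij}\hat z_{ij'}$ on $h_i$. Let $\tilde\beta_{jj'}\in\mathbb R^K$ be the coefficients from $\mathcal I$, and let $\hat\Sigma^{(k)}$ be the matrix of $k$th coefficients from $\mathcal I'$.

Each pair receives the score $\hat g_{jj'}=\|H_{\mathcal I}\tilde\beta_{jj'}\|_2/\sqrt{n_2}$, which measures its fitted covariance in the tissue as a whole. For a constant $A$ and a threshold $t$, define the mask

$$
M_{jj'}=\mathbf 1\big\{j=j'\ \text{ or }\ \hat g_{jj'}>t\ \text{ or }\ \|\tilde\beta_{jj'}\|_\infty>A\lambda_1\big\}. \tag{3}
$$

The *screened estimator* $\hat R^{(k)}$ is the entrywise product $M\circ\hat\Sigma^{(k)}$, rescaled to have unit diagonal. We set it to $I$ if an estimated variance is not positive. For fixed $K$, it takes $O(np^2)$ operations.

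## 3 Comparing with `CSNet` in Two Study Designs

This section applies the theorems of Section 4 under their dimension and sample size conditions. We take Gaussian profiles with bounded spectral norm and no sign conflicts. All rates are capped at one.

### 3.1 Similar compositions

Let $K=2$, with $\pi_{i1}=1/2+\delta$ in half of the samples and $\pi_{i1}=1/2-\delta$ in the rest. Then $n_1=2n\delta^2$ and $\rho\le4$. For networks of degree at most $s$, the minimax rate is

$$
s\sqrt{\frac{\log p}{n}}+\sqrt{\frac{s+\log p}{n\delta^2}}.
$$

The worst-case error of `CSNet` is at least of order $s\sqrt{\log p/(n\delta^2)}$. When $\delta^2\gtrsim s^{-2}+(s\log p)^{-1}$, the bulk samples give the same minimax rate as an equal number of purified samples, while `CSNet` loses a factor $1/\delta$.

### 3.2 Bulk samples together with purified samples

Su et al. propose combining bulk and single cell data as a direction for future work. As an idealized version, take $N$ bulk samples of composition $(1/K,\dots,1/K)$ and $m\le N$ purified samples of each type. Then $n_1=m$, $n_2=N/K^4+m$, and $\rho$ is bounded.

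The bulk samples alone do not identify the networks. The purified samples alone give the rate $s(\log p/m)^{(1-q)/2}$. Together they give

$$
s\Big(\frac{\log p}{N}\Big)^{\frac{1-q}2}+s^{\frac1{2-q}}m^{-\frac{1-q}{2-q}}+\sqrt{\frac{\log p}{m}}.
$$

For $q=1/2$ and large $N$, the slowest power of $m$ improves from $m^{-1/4}$ to $m^{-1/3}$. For $q=0$ and $N\gg s^2\log p$, consistent estimation is possible exactly when $m\gg s+\log p$. Applied to the same combined data, `CSNet` needs $m\gg s^2\log p$.

## 4 Theoretical Properties

We begin with the regularity conditions.

**Assumption 1.** *For some $\gamma\ge1$, every variance $\sigma_{jj}^{(k)}$ lies in $[1/\gamma,\gamma]$. In addition, either (G) the profiles are Gaussian, or (E) $\|x_{ij}^{(k)}-\mu_j^{(k)}\|_{\psi_1}\le\gamma$ for all $i,j,k$.*

Case (E) is the marginal sub-exponential condition used by Su et al. It does not restrict the dependence between genes.

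**Assumption 2.** *Let $0\le q<1$, $s\ge1$, $s_0\ge0$ and $2\le\kappa\le s+1$. The matrices $R^{(k)}$ are positive definite and, with $0^0=0$,*

$$
\max_{k,j}\sum_{j'\ne j}|R_{jj'}^{(k)}|^q\le s,\qquad \max_j\sum_{j'\ne j}c_{jj'}^q\le s_0,\qquad \max_k\|R^{(k)}\|\le\kappa .
$$

When $s_0=Ks$ and $\kappa=s+1$, the last two constraints follow from the first, and we recover the class $\mathcal U(q,s+1)$ of Su et al. One may take $s_0=0$ if each edge belongs to a single cell type, or if all correlations are nonnegative. Their simulated networks have both properties.

**Assumption 3.** *For some $\varepsilon\in(0,1)$, we have $s^2n^q\le p^{1-\varepsilon}$.*

This condition places us in the high-dimensional regime and is used only for lower bounds. Throughout, $c$, $C$ and $p_0$ are positive constants depending at most on $K,q,\gamma,\varepsilon$ and $A$.

For $\omega\ge1$, define

$$
t_\omega=\Big(\frac{\omega^q\kappa}{s\,n_1}\Big)^{\frac1{2-q}},\qquad
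r(\omega)=s\lambda_2^{1-q}+\min(s,\omega^qs_0)\,\lambda_1^{1-q}+s\,t_\omega^{1-q}+\kappa\lambda_1. \tag{4}
$$

**Theorem 4.1.** *Suppose Assumption 3 holds, $p\ge p_0$ and $n_1\ge\log p$. Let $\omega=1$. If $K=2$ and $n_1\ge\rho^2$, one may instead take $\omega=\rho$. For every estimator there are networks satisfying Assumption 2 such that, with $x_i^{(k)}\sim N(0,R^{(k)})$,*

$$
\mathbb P\big[\mathcal L\ge c\min\{\kappa,r(\omega)\}\big]\ge1/8 .
$$

With $s_0=Ks$ and $\kappa=s+1$, the bound has order $s\lambda_1^{1-q}$. In particular, the rate in Theorem 5.1 of Su et al. is optimal over their class in this regime. That special case, with $n_1\asymp n$, also follows from Cai and Zhou (2012) in their range of $s$. Our proof builds on their row-by-row mixture argument. The new content is the dependence on the proportions and on the signs.

**Theorem 4.2.** *Suppose Assumptions 1–2 hold and $r(\rho)\le\kappa$. In (3), let $A$ be a sufficiently large constant and let $t=\max(A\lambda_2,t_\rho)$. With probability at least $1-C/p$, the screened estimator satisfies*

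$$
\mathcal L\le\begin{cases}C\kappa\, r(\rho)&\text{under (G), if } n_1\ge C\log p,\\[2pt] C\log^3(np)\,r(\rho)&\text{under (E), if } n_1\ge C\log^3p.\end{cases}
$$

*For $q=0$, the same bounds hold with $t=A\lambda_2$.*

If $r(\rho)>\kappa$, the identity matrix already has loss at most $\kappa$. Also $r(\rho)\le\rho^qr(1)$. Under the conditions of the two theorems, the minimax rate is therefore $\min\{\kappa,r(\rho)\}$ in each of three cases:

1. $q=0$;
2. $\rho$ is bounded;
3. $K=2$ and $n_1\ge\rho^2$.

This holds up to constants under (G) with bounded $\kappa$, and up to a factor $\log^3(np)$ under (E) with any $\kappa$. The second case gives (1). The third shows that both factors $\omega^q$ in (4) are needed.

Our last result shows that no tuning lets `CSNet` benefit from sign agreement. Let $\check R^{(k)}$ be its unthresholded correlation estimate, computed from all samples. Let $\mathcal T_\tau$ be an entrywise rule with $|\mathcal T_\tau(x)|\le|x|\mathbf 1\{|x|>\tau\}$ and $|\mathcal T_\tau(x)-x|\le\tau$. SCAD, soft and hard thresholding all qualify.

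**Theorem 4.3.** *Suppose Assumption 3 holds, $p\ge p_0$ and $n_1\ge C\log p$. There are Gaussian profiles satisfying Assumptions 1–2 with $s_0=0$ and $\kappa=2$, and a cell type $k$, such that*

$$
\mathbb P\Big[\inf_{\tau\ge0}\|\mathcal T_\tau(\check R^{(k)})-R^{(k)}\|\ge c\min(1,s\lambda_1^{1-q})\Big]\ge1/2 .
$$

The infimum is inside the probability, so the bound covers thresholds chosen by cross validation.

## 5 Discussion

The two design constants in Assumption 3 of Su et al. have different roles. The diagonal of $H^\top H$ controls the detection of pairs whose signs agree. Its smallest eigenvalue controls their attribution to cell types, and also the detection of pairs whose signs conflict.

Several questions remain. When $K\ge3$, $q>0$ and some type is rare, our bounds can differ by a power of $\rho$. We have not determined the logarithmic factors under (E) or for unbounded $\kappa$. The screened estimator never needs $s_0$, but for $q>0$ its threshold depends on $q$, $s$ and $\kappa$. Finally, we have treated the proportions as exact and ignored platform differences between bulk and purified samples.

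---

# Supplementary Materials

## A1 Technical Lemmas

Write $z_i=x_i-\mathbb Ex_i$, $\Omega_i=\operatorname{Cov}(x_i)=\sum_kh_{ik}\Sigma^{(k)}$ and $w_i=\sum_kh_{ik}\in[1/K,1]$. Under Assumptions 1–2, $\Omega_i\preceq\gamma\kappa I$ and $\|\Omega_i\|_{\max}\le\gamma$, where $\|\cdot\|_{\max}$ is the largest absolute entry. We often bound the norm of a symmetric matrix by its largest absolute row sum. The two lemmas below are proved in Sections A5 and A6.

**Lemma A1.** *Let $b\in\mathbb R^K$ satisfy $\max_kb_k=\|b\|_\infty=1$, and let $m\ge K^2\|Hb\|_2^2$. Let $t>0$ and positive integers $d,u$ satisfy*

$$
2d\le u\le p/2,\qquad dt\le1/8,\qquad d^2\big(e^{8mt^2}-1\big)\le u/4. \tag{S1}
$$

*Fix symmetric matrices $B^{(k)}$ with zero diagonal and $\|B^{(k)}\|\le1/4$. Suppose $x_i^{(k)}\sim N(0,R^{(k)})$ with*

$$
R^{(k)}=I+B^{(k)}+b_k\Delta,
$$

*where $\Delta$ is $t$ times the adjacency matrix of an unknown graph. Consider either of these families:*

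*(a) graphs with at most one edge, taken from a fixed matching of $u$ edges, in which case $d=1$;*

*(b) bipartite graphs between $\{1,\dots,u\}$ and $\{u+1,\dots,2u\}$ with all degrees at most $2d$.*

*For every estimator, some graph in the family gives $\mathbb P(\mathcal L\ge dt/6)\ge1/8$.*

**Lemma A2.** *Suppose Assumptions 1–2 hold. Let $\alpha=1$ under (G) and $\alpha=2$ under (E), and assume $n_1\ge(\log p)^{2\alpha-1}$. Fix a subset of the samples, with residuals $\hat z_i$ computed within it. Fix weights on this subset with $\|a\|_2^2\le4/n_1$ and $\|a\|_\infty\le4/n_1$, and put*

$$
\Xi=\sum_ia_i(\hat z_i\hat z_i^\top-\Omega_i).
$$

*Let $M$ be a fixed symmetric 0–1 matrix with at most $d$ ones in each row. With probability at least $1-C/p$:*

*(i) $\|\Xi\|_{\max}\le C\lambda_1$;*

*(ii) under (G), $\|M\circ\Xi\|\le C\kappa(\eta+\eta^2)$, where $\eta^2=(d+\log p)/n_1$;*

*(iii) under (E), $\|M\circ\Xi\|\le C\log^3(np)\{\sqrt{\kappa d/n_1}+d/n_1\}$.*

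## A2 Proof of Theorem 4.1

There are three steps. Step 1 finds a contrast between cell types that the design measures poorly. Step 2 proves the bound for $\kappa=2$, and Step 3 extends it to all $\kappa$.

**Step 1.** We show that there is a vector $b$ with

$$
\max_kb_k=\|b\|_\infty=1,\qquad\|Hb\|_2^2\le Kn_1,\qquad\min_kb_k\ge-4/\omega. \tag{S2}
$$

For $\omega=1$, rescale an eigenvector of $H^\top H$ with eigenvalue $n_1$.

For $K=2$ and $\omega=\rho$, write $Q=H^\top H$ and label the types so that $Q_{22}=n_2$. Since $\pi_{i1}^4+\pi_{i2}^4\ge1/8$, we have $Q_{11}\ge n/16$. Take $b=(-Q_{12}/Q_{11},1)$. Then $|b_1|\le(Q_{22}/Q_{11})^{1/2}\le\min(1,4/\rho)$. Moreover $\|Hb\|_2^2=\det Q/Q_{11}\le2n_1$, because $\|Q\|\le2Q_{11}$.

In both cases $\omega^2\le n_1$ and $\omega^2n_1\le n$.

**Step 2.** Let $\kappa=2$. For use in Step 3, we assume only that $s^2n^q\le2p^{1-\varepsilon}$. The matrices in Lemma A1 have eigenvalues in $[1/2,3/2]$, so only the two sparsity constraints in Assumption 2 need checking. It suffices to obtain each term of (4) separately, capped at one. Put $c_1=\{\varepsilon/(16K^3)\}^{1/2}<1/8$.

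*Fourth term.* Apply Lemma A1(a) with $b$ from (S2), $m=K^3n_1$, $t=c_1\lambda_1$ and $u=\lfloor p/2\rfloor$. Let every $B^{(k)}$ be $t$ times the adjacency matrix of the matching. Each row of $R^{(k)}$ has at most one nonzero off-diagonal entry, which lies in $[0,2t]$. Hence Assumption 2 holds with no conflicts. Since $e^{8mt^2}=p^{\varepsilon/2}$, condition (S1) holds for large $p$. We obtain the lower bound $c\lambda_1$.

*Second term.* Keep $b,m,t,u$, and set $B^{(k)}=0$. Put

$$
\bar s=\min(s,\omega^qs_0),\qquad d=\big\lfloor\tfrac18\min(\bar st^{-q},1/t)\big\rfloor .
$$

If $d=0$, then $\min(\bar st^{1-q},1)<8t$, and the fourth term already gives the bound. Otherwise apply Lemma A1(b). The row sparsity is at most $2dt^q\le s$. By (S2), each edge has conflict at most $4t/\omega$, so the conflict sum in a row is at most $2d(4t/\omega)^q\le s_0$. Also $d^2\le Cs^2n^q\le Cp^{1-\varepsilon}$, so (S1) holds for large $p$. The lower bound is $dt/6\ge c\min(1,\bar s\lambda_1^{1-q})$.

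*First term.* Repeat the last argument with $\bar s=s$, $m=K^3n_2$ and $t=c_1\lambda_2$. Take $b$ to be a coordinate vector with $\|Hb\|_2^2=n_2$. All correlations are now nonnegative, so there are no conflicts. The lower bound is $c\min(1,s\lambda_2^{1-q})$.

*Third term.* Take $b$ from (S2), $m=K^3n_1$ and $t=t_\omega/(2K^3)$. Since $\omega^2\le n_1$ and $s\ge1$, we have $t_\omega\le2n_1^{-1/2}$, and hence $8mt^2\le1$. Set

$$
d=\Big\lfloor\tfrac1{64}\min(st^{-q},1/t)\Big\rfloor,\qquad u=\Big\lfloor\tfrac1{16}\min\{s(\omega/t)^q,\ \omega/t\}\Big\rfloor .
$$

If $d=0$, the fourth term again suffices, because $t\le\lambda_1$. Otherwise $u\ge\lfloor4\omega^qd\rfloor\ge2\omega^qd$.

Let $F$ be the adjacency matrix of the complete bipartite graph in Lemma A1(b), and put $B^{(k)}=(b_k)_-\,tF$. Then $\|B^{(k)}\|\le4tu/\omega\le1/4$, and

$$
R^{(k)}=\begin{cases}I+b_k\Delta,&b_k\ge0,\\ I+|b_k|(tF-\Delta),&b_k<0.\end{cases}
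$$

Thus some cell types carry the unknown graph and the others carry its complement. All correlations are nonnegative, so there are no conflicts. The row sparsity is at most $2dt^q\le s$ in the first case and $u(4t/\omega)^q\le s$ in the second.

It remains to check (S1). The definition of $t_\omega$ and the bound $\omega^2n_1\le n$ give

$$
u\le Cs^{2/(2-q)}(\omega^{2-2q}n_1)^{q/(2-q)}\le Cs^2n^q\le p/2
$$

for large $p$. Since $e^x-1\le2x$ on $[0,1]$,

$$
d^2(e^{8mt^2}-1)\le16K^3n_1t^2d^2\le\tfrac14K^3d\,s\,n_1t^{2-q}\le\tfrac14\omega^qd\le u/4 .
$$

Lemma A1(b) now gives the lower bound $c\min(1,st_\omega^{1-q})$.

**Step 3.** For general $\kappa$, put

$$
\nu=\lfloor\kappa/2\rfloor,\qquad p'=\lfloor p/\nu\rfloor,\qquad s'=(s+1)/\nu-1,\qquad s_0'=s_0/\nu .
$$

Then $\nu\ge\kappa/4$, $s'\ge1$ and $s/(2\nu)\le s'\le s/\nu$. Since $\nu\le s\le\sqrt p$, we have $\log p'\asymp\log p$ and $s'^2n^q\le2p'^{\,1-\varepsilon}$. Step 2 therefore applies to the problem with parameters $(p',s',s_0',2)$.

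Replace each matrix $R$ in that problem by

$$
\bar R=\tfrac12\big(R\otimes\mathbf 1_\nu\mathbf 1_\nu^\top+I\big),
$$

and add independent genes to reach dimension $p$. The new matrices are positive definite correlation matrices. Their row sparsity is at most $\nu-1+\nu s'=s$, their conflict sum is at most $s_0$, and their norm is at most $\nu+1/2\le\kappa$.

From a sample $x_i$ of the smaller problem we can generate a sample of the larger one. It is $(x_i\otimes\mathbf 1_\nu+\sqrt{w_i}\zeta_i)/\sqrt2$ with $\zeta_i$ standard Gaussian, followed by independent $N(0,w_i)$ coordinates for the added genes.

The matrix $V=I\otimes\mathbf 1_\nu/\sqrt\nu$ has orthonormal columns, and $R=(2V^\top\bar RV-I)/\nu$. An estimator of $\bar R$ thus yields an estimator of $R$ whose error is at most $2/\nu$ times as large. So the lower bound of Step 2 is multiplied by $\nu/2$. Substituting $s'$ and $s_0'$ in (4) gives $c\min\{\kappa,r(\omega)\}$. ∎

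## A3 Proof of Theorem 4.2

Step 1 controls the scores. Step 2 bounds the size of the mask and the entries it omits. Step 3 bounds the noise on the retained entries.

Write $r=r(\rho)$. For a pair $e=(j,j')$, let $\beta_e=(\sigma_e^{(k)})_{k\in[K]}$, $m_e=\|\beta_e\|_\infty$ and $g_e=\|H_{\mathcal I}\beta_e\|_2/\sqrt{n_2}$. In every row, $\sum_{j'\ne j}m_{jj'}^q\le K\gamma s$.

**Step 1.** The $k$th regression coefficient on $\mathcal I$ uses as weights the $k$th column $a$ of $H_{\mathcal I}(H_{\mathcal I}^\top H_{\mathcal I})^{-1}$. These weights satisfy $\sum_ia_i\Omega_i=\Sigma^{(k)}$. By (2) and $\|h_i\|_2\le1$, they meet the conditions of Lemma A2. The same holds on $\mathcal I'$.

The columns of $H_{\mathcal I}(H_{\mathcal I}^\top H_{\mathcal I})^{-1/2}$ form an orthonormal basis of the column space of $H_{\mathcal I}$. After division by $\sqrt{n_1}$, they too meet the conditions of Lemma A2. Part (i) therefore bounds each coordinate of $H_{\mathcal I}(\tilde\beta_e-\beta_e)$ in this basis by $C\sqrt{\log p}$. For large $A$, with probability at least $1-C/p$,

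$$
\max_e\|\tilde\beta_e-\beta_e\|_\infty\le A\lambda_1/2,\qquad\max_e|\hat g_e-g_e|\le A\lambda_2/2\le t/2. \tag{S3}
$$

Next we show that

$$
m_e/2-\gamma\rho c_e\le g_e\le\rho m_e. \tag{S4}
$$

The rows of $H$ sum to at most one, so $\|H_{\mathcal I}v\|_2\le\sqrt n\|v\|_\infty$ for all $v$. This gives the upper bound. For the lower bound, changing the sign of $\beta_e$ if necessary, assume $\|(\beta_e)_+\|_\infty=m_e$. Then $\|(\beta_e)_-\|_\infty\le\gamma c_e$. The entries of $H_{\mathcal I}$ are nonnegative, and by (2) its columns have norm at least $\sqrt{n_2}/2$. Hence $\|H_{\mathcal I}(\beta_e)_+\|_2\ge\sqrt{n_2}\,m_e/2$, and the triangle inequality proves (S4).

**Step 2.** Work on the event (S3). By (S4), a retained off-diagonal pair has $m_e>t/(2\rho)$ or $m_e>A\lambda_1/2$. The largest number $d$ of ones in a row of $M$ thus satisfies

$$
d\le Cs\{(\rho/t)^q+\lambda_1^{-q}\}.
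$$

We have $t\ge t_\rho$, $t_1\le t_\rho$ and $t_1\le2n_1^{-1/2}\le2\lambda_1$. The identity $\kappa s(\omega/t_\omega)^q/n_1=(st_\omega^{1-q})^2$, used with $\omega=\rho$ and $\omega=1$, gives

$$
\sqrt{\kappa d/n_1}\le Cst_\rho^{1-q}\le Cr. \tag{S5}
$$

For $q=0$ we have $d\le Cs$, so (S5) also holds with $t=A\lambda_2$.

An omitted pair has $g_e\le2t$ and $m_e\le2A\lambda_1$. By (S4), $m_e\le4t+2\gamma\rho c_e$, so either $m_e\le8t$ or $m_e\le4\gamma\rho c_e$. In any row, omitted pairs of the first kind contribute

$$
\sum m_e\le(8t)^{1-q}\sum m_e^q\le Cst^{1-q}\le Cr .
$$

Omitted pairs of the second kind contribute

$$
\sum m_e\le(2A\lambda_1)^{1-q}\sum m_e^q\le C\lambda_1^{1-q}\min(s,\rho^qs_0)\le Cr .
$$

Therefore $\|M\circ\Sigma^{(k)}-\Sigma^{(k)}\|\le Cr$.

**Step 3.** The mask is independent of the samples in $\mathcal I'$, so Lemma A2 applies to them conditionally on $M$. By (S5) and $r\le\kappa$, we have $d/n_1\le Cr^2/\kappa\le Cr$. Also $\kappa\eta\le C\sqrt\kappa\,r$ and $\kappa\eta^2\le C\kappa r$.

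Put $\hat S=M\circ\hat\Sigma^{(k)}$. Combining Lemma A2 with Step 2 gives $\|\hat S-\Sigma^{(k)}\|\le C\kappa r$ under (G), and $\|\hat S-\Sigma^{(k)}\|\le C\log^3(np)\,r$ under (E).

Let $\hat D$ and $D$ be the diagonal parts of $\hat S$ and $\Sigma^{(k)}$. By Lemma A2(i) and the condition on $n_1$, we have $\|\hat D-D\|\le C\lambda_1\le1/(2\gamma)$. So $U=\hat D^{-1/2}D^{1/2}$ satisfies $\|U-I\|\le C\lambda_1$. Finally,

$$
\hat R^{(k)}-R^{(k)}=\hat D^{-1/2}(\hat S-\Sigma^{(k)})\hat D^{-1/2}+\big(UR^{(k)}U-R^{(k)}\big),
$$

and the last term has norm at most $C\kappa\lambda_1\le Cr$. A union bound over $k$ completes the proof. ∎

## A4 Proof of Theorem 4.3

We give one network on which small thresholds retain too much noise and large thresholds remove too much signal.

Let $\tau_0=c_2\lambda_1$ for a small constant $c_2$. Put $t=\tau_0/400$ and $d=\lfloor\min(st^{-q},1/t)\rfloor\ge1$. Let every cell type have law $N(0,R)$, where $R$ has unit diagonal, entries $t$ between distinct genes among the first $d+1$, and zeros elsewhere. Assumption 2 holds with $s_0=0$ and $\kappa=2$. By Assumption 3, $d+2\le p/2$ for large $p$.

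Choose $k$ with $[(H^\top H)^{-1}]_{kk}\ge1/(Kn_1)$. Its least squares weights satisfy $1/(Kn_1)\le\|a\|_2^2\le1/n_1$ and $\|a\|_\infty\le1/n_1$. In the notation of Section A6, the covariance estimates are $\check\sigma_{jj'}=Z_j^\top WZ_{j'}$, where $Z_j$ is the $j$th column of $Z$. By (S7), $\|W\|_F^2\asymp1/n_1$ and $\|W\|\le C/n_1$. By Lemma A2(i), all $\check\sigma_{jj}$ lie in $[1/2,2]$ with probability at least $1-C/p$. We intersect the events below with this one.

**Step 1: $\tau\le\tau_0$.** Given $Z_p$, the variables $\check\sigma_{pj}$ with $d+1<j<p$ are independent $N(0,v)$, where $v\ge\|WZ_p\|_2^2/K$. The variable $\|WZ_p\|_2^2$ has mean at least $c/n_1$ and variance at most $2\|W\|^2\|W\|_F^2\le C/n_1^3$. Hence $v\ge c/n_1$ with probability at least $1-C/n_1$.

If $c_2$ is small and $p$ is large, each event $|\check\sigma_{pj}|\ge4\tau_0$ then has conditional probability at least $p^{-\varepsilon/2}$. With probability tending to one, at least $p^{1-\varepsilon}$ of these events occur. Each leaves a thresholded correlation of magnitude at least $\tau_0$ where the truth is zero. For every $\tau\le\tau_0$, the last row of the error thus has Euclidean norm at least

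$$
\tau_0p^{(1-\varepsilon)/2}\ge\tau_0sn^{q/2}\ge c_2s\lambda_1^{1-q}.
$$

**Step 2: $\tau>\tau_0$.** For a pair $e$ among the first $d+1$ genes, $\check\sigma_e$ has mean $t\{1+O(1/n_1)\}$ and variance at most $C\|W\|_F^2\le C/n_1$. Since $n_1t^2\asymp\log p$, we have $\mathbb E\check\sigma_e^2\le3t^2$ for large $p$. By Markov's inequality, the average of $\check\sigma_e^2$ over these pairs is at most $30t^2$ with probability at least $0.9$.

For every $\tau>\tau_0$,

$$
|\mathcal T_\tau(\check R_e^{(k)})|\le(\check R^{(k)}_e)^2/\tau_0\le4\check\sigma_e^2/\tau_0 .
$$

The thresholded entries on these pairs therefore average at most $120t^2/\tau_0<t/2$. The thresholded diagonal is at most one. Evaluating the quadratic form of $R-\mathcal T_\tau(\check R^{(k)})$ at the normalized indicator of the first $d+1$ genes gives at least $dt/2\ge c\min(1,s\lambda_1^{1-q})$.

For large $p$, all the events used hold together with probability at least $1/2$. ∎

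## A5 Proof of Lemma A1

Put $\delta_i=h_i^\top b/w_i$. Then $|\delta_i|\le1$, $\sum_i\delta_i^2\le m$, and

$$
y_i=x_i/\sqrt{w_i}\sim N(0,I+B_i+\delta_i\Delta),
$$

where $B_i$ is known and $\|B_i\|\le1/4$. For a type $k$ with $b_k=1$, the matrix $\hat\Delta=\hat R^{(k)}-I-B^{(k)}$ satisfies $\|\hat\Delta-\Delta\|\le\mathcal L$.

**Step 1: a testing bound.** Suppose $\Delta=\Delta_0+\theta\Delta_S$, where $\Delta_0$ is known, $\|\Delta_0\|\le1/4$, and $\theta$ is a fair bit. Here $\Delta_S$ is $t$ times the adjacency matrix of a random star $S$ with $d$ edges, independent of $\theta$. Assume that any two possible stars have the same centre or have no vertex in common.

In law, $y_i$ is the sum of independent vectors

$$
y_i'\sim N(0,\tfrac12I+\theta\delta_i\Delta_S),\qquad y_i''\sim N(0,\tfrac12I+B_i+\delta_i\Delta_0).
$$

Both covariances are positive semidefinite, and the second does not involve $(\theta,S)$. Guessing $\theta$ from $(y_i)$ is thus no easier than guessing it from $(y_i')$.

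Let $\varphi_E$ denote the density of $N(0,I+E)$. If $\|E\|,\|E'\|<1$, Gaussian integration gives

$$
\int\varphi_E\varphi_{E'}/\varphi_0=\det(I-EE')^{-1/2}.
$$

Let $S'$ be an independent copy of $S$, and let $J$ count their shared edges. The matrix $\Delta_S\Delta_{S'}$ has the eigenvalue $t^2J$ twice, and its other eigenvalues are zero. Apply the formula to $\sqrt2y_i'$. The $\chi^2$ divergence of the law of $(y_i')$ under $\theta=1$ from its law under $\theta=0$ satisfies

$$
1+\chi^2=\mathbb E\prod_i(1-4\delta_i^2t^2J)^{-1}\le\mathbb E\,e^{8mt^2J}, \tag{S6}
$$

where we used $4t^2J\le1/16$. If the right side is at most 2, the total variation distance is at most $1/2$. Every guess of $\theta$ is then wrong with probability at least $1/4$.

**Step 2: family (a).** Let $\Delta_0=0$, and let $S$ be a uniform edge of the matching. The right side of (S6) equals $1+(e^{8mt^2}-1)/u\le2$. Guess $\theta=1$ when $\|\hat\Delta\|>t/2$. A wrong guess implies $\|\hat\Delta-\Delta\|\ge t/2$, which proves the claim.

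**Step 3: family (b).** Draw $(S_1,\dots,S_u)$ uniformly from the tuples of $d$-subsets of the right vertices in which no vertex appears more than $2d$ times. Cyclic intervals show that such tuples exist. Draw independent fair bits $\theta_1,\dots,\theta_u$, and join left vertex $j$ to $S_j$ exactly when $\theta_j=1$. The resulting graph belongs to family (b).

Fix $j$ and condition on $(\theta_l,S_l)_{l\ne j}$. The known part of $\Delta$ has norm at most $2dt\le1/4$. At most $u/2$ right vertices already appear $2d$ times, and $S_j$ is uniform among the $d$-subsets of the others. Thus $J$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). By (S1),

$$
\mathbb E\,e^{8mt^2J}\le\exp\{2d^2(e^{8mt^2}-1)/u\}\le e^{1/2}<2 .
$$

Guess $\theta_j=1$ when the $j$th row of the left-by-right block of $\hat\Delta$ sums to more than $dt/2$. By Step 1, the expected number of wrong guesses is at least $u/4$. There are at most $u$ of them, so with probability at least $1/8$ there are at least $u/8$.

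Each wrong guess corresponds to a row sum error of at least $dt/2$. Applying this block of $\hat\Delta-\Delta$ to $\mathbf 1_u/\sqrt u$ gives $\|\hat\Delta-\Delta\|\ge dt/(2\sqrt8)\ge dt/6$. The probability bound holds on average over graphs, and hence for at least one graph. ∎

## A6 Proof of Lemma A2

Let $Z$ have rows $z_i^\top$, and let $P$ project onto the column space of the matrix of proportions on the chosen subset. The residual matrix is $(I-P)Z$. Hence $\sum_ia_i\hat z_i\hat z_i^\top=Z^\top WZ$, where $W=(I-P)\operatorname{diag}(a)(I-P)$. With $W_0=W-\operatorname{diag}(a)$, we have

$$
\|W\|_F\le\frac2{\sqrt{n_1}},\qquad\|W\|\le\frac4{n_1},\qquad\operatorname{rank}W_0\le2K,\qquad\|W_0\|\le\frac8{n_1}. \tag{S7}
$$

In particular, $\sum_i|W_{ii}-a_i|$ is at most the nuclear norm of $W_0$, which is at most $C/n_1$.

**Part (i).** We use the following inequality. If $X_i$ are independent and centred with bounded $\psi_{1/\alpha}$ norms, then for $x\ge1$,

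$$
\mathbb P\Big\{\Big|\sum_ia_iX_i\Big|>C(\|a\|_2\sqrt x+\|a\|_\infty x^\alpha)\Big\}\le2e^{-x}.
$$

This is Bernstein's inequality for $\alpha=1$, and follows from Theorem 3.1 of Kuchibhotla and Chakrabortty (2022) for $\alpha=2$. Apply it to the centred products $z_{ij}z_{ij'}$ with $x=3\log p$. This bounds all entries of $\sum_ia_i(z_iz_i^\top-\Omega_i)$ by $C\{\lambda_1+(\log p)^\alpha/n_1\}$.

Now take the at most $2K$ unit eigenvectors $v$ in a spectral decomposition of $W_0$ that have nonzero eigenvalues. Gaussian tails or Bernstein's inequality give $\|Z^\top v\|_\infty\le C(\log p)^{\alpha/2}$ for all of them, with probability at least $1-C/p$. Therefore

$$
\|Z^\top W_0Z\|_{\max}\le C(\log p)^\alpha/n_1. \tag{S8}
$$

Since $(\log p)^\alpha/n_1\le\lambda_1$, part (i) follows.

**Part (ii).** We decouple, as in Levina and Vershynin (2012), and then compare with a matrix of independent entries. By (S7), $\|M\circ\mathbb E\Xi\|\le Cd/n_1$. Put $\ell=\log p$ and $\|Y\|_{(\ell)}=(\mathbb E\|Y\|^\ell)^{1/\ell}$.

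Let $Z'$ be an independent copy of $Z$. Then $X=(Z+Z')/\sqrt2$ and $Y=(Z-Z')/\sqrt2$ are also independent copies of $Z$, and

$$
Z^\top WZ-Z'^\top WZ'=X^\top WY+Y^\top WX .
$$

Jensen's inequality gives $\|M\circ(\Xi-\mathbb E\Xi)\|_{(\ell)}\le2\|M\circ(X^\top WY)\|_{(\ell)}$.

Enlarging the covariance of a centred Gaussian vector cannot decrease the mean of a convex function of it. Apply this to $X$ and then to $Y$, using $\Omega_i\preceq\gamma\kappa I$. We get

$$
\|M\circ(X^\top WY)\|_{(\ell)}\le\gamma\kappa\|M\circ(G^\top WG')\|_{(\ell)},
$$

where $G$ and $G'$ are independent standard Gaussian matrices.

Let $G'_{[j]}$ collect the columns of $G'$ selected by row $j$ of $M$, and put $\Lambda=\max_j\|WG'_{[j]}\|$. Given $G'$, the rows of $M\circ(G^\top WG')$ are independent Gaussian vectors. On its support, each has covariance at most $\Lambda^2I$. One more comparison gives

$$
\|M\circ(G^\top WG')\|_{(\ell)}\le(\mathbb E\Lambda^\ell)^{1/\ell}\,\|M\circ G''\|_{(\ell)},
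$$

where $G''$ is a $p\times p$ standard Gaussian matrix.

Chevet's inequality gives $\mathbb E\|WG'_{[j]}\|\le\|W\|_F+\sqrt d\,\|W\|$. This norm is a $\|W\|$-Lipschitz function of $G'$. Gaussian concentration, $p^{1/\ell}=e$ and (S7) then give $(\mathbb E\Lambda^\ell)^{1/\ell}\le C(1+\eta)/\sqrt{n_1}$.

For a 0–1 pattern with at most $d$ ones in each row and column, Theorem 3.1 of Bandeira and van Handel (2016) gives $\mathbb E\|M\circ G''\|\le C\sqrt{d+\log p}$. By Gaussian concentration, the same bound holds for $\|M\circ G''\|_{(\ell)}$. Multiplying these bounds and applying Markov's inequality proves (ii).

**Part (iii).** The variance calculation follows the approach of Chen et al. (2012). Put $L=\log(np)$ and $\bar z_i=z_i\mathbf 1\{\|z_i\|_\infty\le CL\}$. Choose $C$ so that each truncation occurs with probability at most $(np)^{-6}$. With probability at least $1-1/p$, no sample is changed. The matrix $\bar\Omega_i=\mathbb E\bar z_i\bar z_i^\top$ satisfies $\bar\Omega_i\preceq\Omega_i$, and Cauchy–Schwarz gives $\|\Omega_i-\bar\Omega_i\|_{\max}\le C(np)^{-3}$.

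Let $D_i=\operatorname{diag}(\bar z_i)$ and $Y_i=M\circ\bar z_i\bar z_i^\top=D_iMD_i$. Then $\|Y_i\|\le CL^2d$. By the Schur product theorem,

$$
\mathbb EY_i^2\preceq CL^2\,\mathbb E(D_iM^2D_i)=CL^2\,M^2\circ\bar\Omega_i\preceq CL^2\kappa d\,I .
$$

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) concerns independent centred symmetric $p\times p$ matrices of norm at most $b_0$ whose second moments sum to a matrix of norm at most $v_0$. It bounds the norm of their sum by $C(\sqrt{v_0\log p}+b_0\log p)$ with probability at least $1-1/p$. Here it gives

$$
\Big\|\sum_ia_i(Y_i-\mathbb EY_i)\Big\|\le C\big\{L^{3/2}\sqrt{\kappa d/n_1}+L^3d/n_1\big\}.
$$

After masking, the truncation bias and the term in (S8) add at most $CL^2d/n_1$. This proves (iii). ∎
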